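# Gradient Testing and Estimation by Comparisons with Arbitrarily Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of testing a gradient direction by comparisons depends on the error probability $\eta$. Tao, Zhang, Wang, Zhang and Li showed that $O(1)$ randomized comparisons decide whether the normalized gradient of a smooth $f\colon\mathbb R^n\to\mathbb R$ is $\varepsilon$-close to or $2\varepsilon$-far from a given vector, and that deterministic algorithms need $\Theta(n)$. We give a quantum tester that uses $O(1)$ comparisons for **every** $\eta>0$, with a constant independent of $n$, $\varepsilon$ and $\eta$. For $\eta=0$ we prove that $n-1$ quantum comparisons are necessary. These are the two ends of a tight trade-off. If each query is a superposition of at most $N$ comparisons, the query complexity is
$$\Theta\Big(\min\Big\{n,\ 1+\frac{\log(1/\eta)}{\log(2N)}\Big\}\Big),$$
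and $N=1$ gives the classical complexity. We also estimate the normalized gradient with an optimal $O(\log(n/\varepsilon))$ quantum queries for every $\eta>0$, removing a factor $\log(1/\eta)$ from the previous bound. Zero-error estimation takes $\Theta(n+\log(1/\varepsilon))$ quantum queries.

## 1 Introduction

In preference-based optimization an algorithm sees no function values, and learns only which of two points is better. For $f\colon\mathbb R^n\to\mathbb R$ this is modeled by the comparison oracle
$$O_f(x,y)=\begin{cases}1&f(x)>f(y),\\-1&f(x)<f(y),\end{cases}\tag{1}$$
with ties broken in an arbitrary fixed way. A quantum algorithm may query (1) on a superposition of pairs.

Comparisons determine the direction of the gradient, and several works recover that direction [1, 3, 4]. Tao, Zhang, Wang, Zhang and Li [1] showed that the randomized cost at accuracy $\varepsilon$ is $\Theta(n\log(1/\varepsilon))$. Building on Jordan's algorithm [6], they gave a quantum estimator with error probability $\eta$ that uses $O(\log(n/\varepsilon)\log(1/\eta))$ queries. Krivcenko, Nguyen and de Wolf [2] proved an $\Omega(\log(n/\varepsilon))$ lower bound, which settles the case of constant $\eta$.

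Ref. [1] also introduced *gradient testing*, in which a proposed direction only has to be checked. This takes $O(1)$ randomized queries at constant error, but $\Theta(n)$ deterministic queries. These bounds leave open what happens in between, and whether quantum queries help at all. Small errors matter because such routines are called many times inside an optimizer (see, e.g., [5]).

The usual way to reduce error is repetition, at a cost of $\log(1/\eta)$. Quantum algorithms can sometimes do better, as for search [7], but their cost still grows as $\eta$ decreases. Purifiers [8] avoid logarithmic factors when subroutines are composed, but do not make the error of the final algorithm vanish at constant cost. Closer in spirit to our results, Jeffery and Witteveen [9] use a large counter register to reduce the completeness error of QMA verifiers.

**Main results.** We study the two problems of [1]. Throughout, $n\ge2$, $0<\varepsilon\le1/2$, $f$ is $L$-smooth, $x$ is a given point with $\|\nabla f(x)\|\ge\gamma$, and $g=\nabla f(x)/\|\nabla f(x)\|$. The parameters $L,\gamma>0$ are known.

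**Problem 1 (Gradient testing).** Given a unit vector $v$, accept if $\|g-v\|\le\varepsilon$ and reject if $\|g-v\|>2\varepsilon$. In the version with *gap* $\tau\in(0,1]$, the threshold $2\varepsilon$ is replaced by $(1+\tau)\varepsilon$.

**Problem 2 (Gradient estimation).** Output a unit vector within distance $\varepsilon$ of $g$.

An algorithm has *width* $N$ if each query is a superposition of at most $N$ comparisons, that is, if $\log_2N$ qubits address it (see Section 2.3). Classical algorithms have width 1. We prove the following.

- **Testing (Theorem 1).** For every $\eta>0$, $O(1)$ quantum queries of width $\mathrm{poly}(1/\eta)$ suffice.
- **A matching lower bound (Theorem 4).** At width $N$ and error $\eta$, testing takes $\Theta(\min\{n,1+\log(1/\eta)/\log(2N)\})$ queries. At $\eta=2^{-n}$ this separates $O(1)$ quantum queries from $\Omega(n)$ classical ones.
- **Small gaps (Theorems 2 and 6).** For $n\ge3$ and every $\eta\in(0,1/3]$, testing with gap $\tau$ takes $\Theta(\log(2/\tau))$ quantum queries.
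- **Estimation (Theorems 3 and 5).** For every $\eta>0$, $O(\log(n/\varepsilon))$ quantum queries suffice. Zero-error estimation takes $\Theta(n+\log(1/\varepsilon))$.

A *zero-error* algorithm is never wrong, but may answer "don't know" with probability at most $1/3$.

| | Gradient testing | Gradient estimation |
|---|---|---|
| Previous quantum upper bound, error $\eta$ | $O(\min\{n,\log\frac1\eta\})$ [1] | $O(\log\frac n\varepsilon\log\frac1\eta)$ [1] |
| Classical, error $\eta$ | $\Theta(\min\{n,\log\frac1\eta\})$ (Thm. 4) | $\Omega(n\log\frac1\varepsilon)$ [1] |
| Quantum, any $\eta\in(0,1/3]$ | $\Theta(1)$ (Thm. 1) | $\Theta(\log\frac n\varepsilon)$ (Thm. 3 and [2]) |
| Quantum, zero error | $\Theta(n)$ (Thm. 4) | $\Theta(n+\log\frac1\varepsilon)$ (Thm. 5) |

*Table 1: Query complexities. The estimation lower bounds are for $\varepsilon$ below an absolute constant.*

We count only queries. As $\eta$ decreases, our algorithms use more qubits and gates, and compare points that are closer together.

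## 2 Preliminaries

### 2.1 Notation and Known Results

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Smoothness gives $|f(x+y)-f(x)-\langle\nabla f(x),y\rangle|\le L\|y\|^2/2$. This yields the directional preference rule of [3, 1]:
$$O_f(x+y,x)=\operatorname{sgn}\langle g,y\rangle\qquad\text{whenever}\qquad\gamma|\langle g,y\rangle|>L\|y\|^2/2.\tag{2}$$

We use three earlier results.

- Problem 1 has a randomized $O(1)$-query algorithm with error $1/3$ [1, Theorem 1].
- Problem 1 has a deterministic $O(n)$-query algorithm [1, Theorem 2].
- For $\varepsilon$ below an absolute constant, learning a homogeneous halfspace to Gaussian error $\varepsilon$ with probability $2/3$ takes $\Omega(\log(n/\varepsilon))$ quantum membership queries [2, Theorem 1.2]. For linear $f$ a comparison is a membership query, so this bound applies to Problem 2.

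### 2.2 Hermite Weights of Square Waves

Let $H_t$ be the Hermite polynomials, orthonormal for the standard Gaussian measure, and let $H_\nu$ be their products over a multi-index $\nu$. We use two standard facts [18]. First, for a unit vector $h\in\mathbb R^d$,
$$H_t(\langle w,h\rangle)=\sum_{|\nu|=t}\sqrt{t!/\nu!}\;h^\nu H_\nu(w).\tag{3}$$
Second, hypercontractivity gives $\mathbb E H_\nu^4\le9^{|\nu|}$.

Let $m$ be a power of two. Define $\varphi_m\colon\mathbb R^2\to\{\pm1\}$ to equal $\operatorname{sgn}\sin(m\alpha)$ at points with polar angle $\alpha$. Write
$$\varphi_m=\sum_{t,t'}c_{t,t'}\,H_t\otimes H_{t'},\qquad\omega_\ell=\sum_{t+t'=\ell}c_{t,t'}^2 .$$
The weights $\omega_\ell$ sum to 1 and have a heavy tail.

**Lemma 1.** For every $m$ and every integer $J\ge0$, there is an integer $K$ such that
$$\sum_{m2^j\le\ell\le K}\omega_\ell\ \ge\ \frac{2^{-j}}{16}\qquad(0\le j\le J).\tag{4}$$
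If $m=1$, one can take $K=2^{J+1}$.

The proof is in Appendix A.

### 2.3 The Quantum Query Model

An algorithm uses finite-dimensional registers, arbitrary unitaries, intermediate measurements and classical coins, which may be real-valued. Before each query it chooses a list of pairs $(x_i,y_i)$, depending on its coins and earlier measurement outcomes. The query maps $|i\rangle|b\rangle$ to $|i\rangle|b\oplus b_i\rangle$, where the bit $b_i$ encodes $O_f(x_i,y_i)$.

The algorithm has **width** $N$ if every list has at most $N$ pairs. Its workspace is not restricted. "Quantum algorithm" means an algorithm of some finite width. This includes every algorithm that calls the quantum oracle of [1] on a register with a fixed finite number of qubits. Query counts are worst-case.

For a unit vector $h\in\mathbb R^d$ we write $|h\rangle=\sum_ih_i|i\rangle$.

We use amplitude amplification [14] in the following form. Suppose the component of $U|0\rangle$ in a known subspace has norm $\sin\theta$. Then $r$ rounds, using $U$ or $U^\dagger$ a total of $2r+1$ times, multiply this component by $\sin((2r+1)\theta)/\sin\theta$.

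## 3 Quantum Algorithms

All our algorithms use one subroutine. It prepares a state that depends smoothly on the gradient direction, using a number of queries independent of the accuracy.

### 3.1 State Preparation by Comparisons

The subroutine takes the following data.

- A matrix $G\in\mathbb R^{d\times n}$ and a number $\kappa>0$ with $\|Gg\|\ge\kappa$. We put $h=Gg/\|Gg\|$.
- A measurement on $s$ copies of $|h\rangle$ with finitely many outcomes. The outcome $X$ lies in the unit ball of $\mathbb R^p$. We write $\mu=\mathbb EX$, and $\bar X_k$ for the average of $k$ independent outcomes.
- A $C^2$ map $F$ from that ball to the unit sphere of $\mathbb R^a$, with $\|\partial_u^2F\|\le\Lambda$ for all unit vectors $u$.

The goal is to output an index $o$ with $F(\mu)_o\ne0$.

Choose a power of two $m\ge s$, an integer $J\ge0$, and $K$ satisfying (4). Put
$$k_j=2^j\lfloor m/s\rfloor,\qquad B=32\max\{1,\Lambda/k_0\},\qquad\beta=\|\mathbb EF(\bar X_{k_J})-F(\mu)\|.$$
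Taylor's theorem gives $\beta\le\Lambda/(2k_J)$.

Let $\mathcal P$ be the space of complex polynomials of degree at most $K$ in $(w,w')\in\mathbb R^{2d}$, with the Gaussian inner product. Its dimension is $D=\binom{2d+K}{K}$. Let $\Phi_h$ be the orthogonal projection onto $\mathcal P$ of the function $\varphi_m(\langle w,h\rangle,\langle w',h\rangle)$.

**Lemma 2.** There is a linear map $A\colon\mathcal P\to\mathcal P\otimes\mathbb C^a$, independent of $h$, such that $\|A\|\le B$ and
$$(\langle\Phi_h|\otimes I)\,A\,|\Phi_h\rangle=\mathbb EF(\bar X_{k_J}).$$

The norm bound does not depend on $J$, so the bias $\beta$ can be made arbitrarily small at no cost.

The proof starts from an observation of [2], which builds on the quantum Hermite transform [10]: the Hermite components of a halfspace encode copies of its normal vector. Ref. [2] amplifies one band of degrees and performs tomography. We use all bands together, as the random levels of a debiased estimator in the style of [11, 12]. The halving estimate (5) follows an idea of Nacu and Peres [13].

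*Proof.* Decompose $\mathcal P=\bigoplus_{t+t'\le K}\mathcal P_{t,t'}$, where $\mathcal P_{t,t'}$ is spanned by the products $H_\nu(w)H_{\nu'}(w')$ with $|\nu|=t$ and $|\nu'|=t'$. Map $H_\nu$ to the uniform superposition of words with letter counts $\nu$, and do the same for $H_{\nu'}$. This embeds $\mathcal P_{t,t'}$ isometrically in $(\mathbb C^d)^{\otimes(t+t')}$. By (3), the $(t,t')$ component of $\Phi_h$ becomes $c_{t,t'}|h\rangle^{\otimes(t+t')}$.

Next, fix a randomized rule that assigns to each degree $\ell\le K$ either a level $j\in\{0,\dots,J\}$ with $m2^j\le\ell$, or no level. We require that level $j$ receive total $\omega$-weight exactly $2^{-j}/32$. Such a rule can be built greedily, from $j=J$ downwards. The levels above $j$ use weight less than $2^{-j}/32$, so by (4) enough remains for level $j$.

Consider the following measurement on $\mathcal P$. Measure $(t,t')$, apply the embedding, and draw a level for $\ell=t+t'$. If there is no level, output $Y=0$. At level $j$, apply the given measurement to $k_j$ disjoint blocks of $s$ tensor factors, which is possible since $sk_j\le\ell$. Then output $Y=32\cdot2^j\Delta_j$, where
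$$\Delta_0=F(\bar X),\qquad\Delta_j=F(\bar X)-\mathbb E_SF(\bar X_S)\quad(j\ge1).$$
Here $\bar X$ is the average of the $k_j$ outcomes, and $\bar X_S$ is the average over a uniformly random half $S$ of them.

For every sequence of outcomes, $\mathbb E_S\bar X_S=\bar X$ and $\mathbb E_S\|\bar X_S-\bar X\|^2\le2/k_j$. The linear term in the Taylor expansion at $\bar X$ therefore cancels, and
$$\|\Delta_j\|\le\Lambda/k_j\qquad(j\ge1).\tag{5}$$
Thus $\|Y\|\le B$ always.

Let $\{E_y\}$ be the POVM of this measurement, indexed by the finitely many values $y$ of $Y$. Define $A\xi=\sum_yE_y\xi\otimes y$. The map $\mathcal I\xi=\sum_y\sqrt{E_y}\,\xi\otimes|y\rangle$ is an isometry, where the labels $|y\rangle$ are orthonormal. The map $A$ first applies $\mathcal I$, then appends the vector $y$ controlled on the label $|y\rangle$, and then applies $\mathcal I^\dagger\otimes I$. Hence $\|A\|\le B$.

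Under the weights $\langle\Phi_h|E_y|\Phi_h\rangle$, level $j$ has mass $2^{-j}/32$. Given the level, the outcomes are independent copies of $X$. So $\mathbb E\Delta_j=\mathbb EF(\bar X_{k_j})-\mathbb EF(\bar X_{k_{j-1}})$ for $j\ge1$, and
$$\sum_y\langle\Phi_h|E_y|\Phi_h\rangle\,y=\sum_{j=0}^J\mathbb E\Delta_j=\mathbb EF(\bar X_{k_J}).\qquad\blacksquare$$

> **Algorithm 1: State Preparation by Comparisons**
>
> **Input:** the data and parameters above, and $\delta\in(0,1)$.
>
> 1. Set $M=\lceil9^KD^2/\delta^3\rceil$. Draw independent standard Gaussian vectors $(w_i,w_i')\in\mathbb R^{2d}$ for $i\le M$.
> 2. Define $R\colon\mathbb C^M\to\mathcal P$ by $R|i\rangle=M^{-1/2}\sum_{|\nu|\le K}H_\nu(w_i,w_i')\,|H_\nu\rangle$. Abort if $\|R\|^2>2$.
> 3. Let $V$ be the circuit that uses binary search to prepare
> $$|\sigma\rangle=M^{-1/2}\sum_i\varphi_m(\langle w_i,h\rangle,\langle w_i',h\rangle)\,|i\rangle .$$
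> 4. Let $r$ be the least positive integer with $\lambda:=\sin\frac{\pi}{4r+2}\le\frac1{2B}$. Let $W$ be a unitary on the index register, an output register $\mathbb C^a$ and a flag qubit, which acts on $|\xi\rangle|0\rangle|0\rangle$ as the contraction $\lambda(R^\dagger\otimes I)AR$ in the branch with flag 0.
> 5. Apply $r$ rounds of amplitude amplification to $U=V^\dagger WV$, for the subspace where the index register and the flag are in their initial states. Measure the output register.

The random points in Step 1 replace Gaussian space by a finite list, so that $R|\sigma\rangle\approx\Phi_h$. By Lemma 2, the good component of $U|0\rangle$ is then close to $\lambda F(\mu)$. We do not know $F(\mu)$, but we know that it has norm 1. A fixed number of rounds therefore rotates the state almost exactly onto it.

**Proposition 1.** Algorithm 1 makes $O(B\log(2m))$ queries of width $2mM$. It outputs an index $o$ with $F(\mu)_o\ne0$, except with probability at most
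$$3\delta+8(3B\delta+\beta)^2.$$
In particular, increasing $J$ and decreasing $\delta$ makes the error arbitrarily small without changing the number of queries.

*Proof.* We first implement $V$. Let $\alpha_i\in[0,2\pi)$ be the polar angle of $(\langle w_i,h\rangle,\langle w_i',h\rangle)$, and put
$$u_{il}=w_i'\cos(\pi l/m)-w_i\sin(\pi l/m),\qquad0\le l<2m.$$
Then $\operatorname{sgn}\langle u_{il},h\rangle=\operatorname{sgn}\sin(\alpha_i-\pi l/m)$. A binary search reads $1+\log_2m$ of these signs and finds $\lfloor m\alpha_i/\pi\rfloor$, whose parity gives the required phase. The circuit $V$ runs this search on a uniform superposition of indices, applies the phase, and uncomputes the search.

To read a sign, compare $x+\rho G^\top u_{il}$ with $x$. By (2), the answer is correct if
$$\frac{|\langle u_{il},h\rangle|}{\|u_{il}\|^2}>\frac{L\rho\|G\|^2}{2\gamma\kappa}.$$
Each $u_{il}$ is a standard Gaussian vector. So the left side is almost surely positive, and its distribution does not depend on $h$. We choose $\rho>0$ so small that all $2mM$ answers are correct with probability at least $1-\delta$. Since $r=O(B)$, the query and width bounds follow.

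Next, $R|\sigma\rangle$ is an average of $M$ independent vectors with mean $\Phi_h$ and second moment $D$. Each entry of $RR^\dagger$ is an average of $M$ independent copies of some $H_\nu H_{\nu'}$, which has second moment at most $9^K$. Hence
$$\mathbb E\|R\sigma-\Phi_h\|^2\le D/M\le\delta^3,\qquad\mathbb E\|RR^\dagger-I\|_F^2\le9^KD^2/M\le\delta^3.$$
By Markov's inequality, with probability at least $1-3\delta$ all comparisons are correct, $\|R\sigma-\Phi_h\|\le\delta$, and $\|R\|^2\le2$. Assume these events hold.

The operator in Step 4 has norm at most $2B\lambda\le1$, so $W$ exists. The good component of $U|0\rangle$ is $\lambda z$, where
$$z=(\langle R\sigma|\otimes I)\,A\,|R\sigma\rangle .$$
Since $\|R\sigma\|\le\sqrt2$ and $\|\Phi_h\|\le1$, Lemma 2 gives $\|z-F(\mu)\|\le\zeta:=3B\delta+\beta$. We may assume $\zeta\le1/2$, as otherwise the claim is trivial.

Write $\lambda\|z\|=\sin\theta$ and $\theta_0=\pi/(4r+2)$. Since $\lambda\le1/64$, we have $|\theta-\theta_0|\le1.01\lambda\zeta\le1.01\theta_0\zeta$. Thus $|(2r+1)\theta-\pi/2|\le2\zeta$, and the final state has weight at most $4\zeta^2$ outside the good subspace.

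Inside that subspace the output register holds $z/\|z\|$. Its weight outside the support of $F(\mu)$ is at most $\zeta^2/\|z\|^2\le4\zeta^2$. ∎

### 3.2 Gradient Testing

Rotate coordinates so that $v=e_1$, and write $g=(g_1,\tilde g)$. Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,0.66]$ and $\pi/2$ on $[0.72,\infty)$. Let $C_1$ be a large absolute constant.

> **Algorithm 2: Quantum Gradient Testing**
>
> 1. Compare $x+\gamma e_1/L$ with $x$. Reject if the answer is $-1$.
> 2. Set $d=1+\lceil C_1\log(1/\eta)\rceil$. Draw a $(d-1)\times(n-1)$ matrix $Z$ with independent $\mathcal N(0,1/(d-1))$ entries. Set $G=\operatorname{diag}(\varepsilon,Z)$ and $\kappa=\varepsilon$.
> 3. Let $X\in\{0,1\}$ indicate that a standard-basis measurement of one copy of $|h\rangle$ gives an index other than 1. Let $F(q)=\cos\vartheta(q)|\text{accept}\rangle+\sin\vartheta(q)|\text{reject}\rangle$.
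> 4. Return the output of Algorithm 1 with $m=1$, $J=\lceil\log_2d\rceil$, $K=2^{J+1}$ and $\delta=\eta/(12B)$.

The matrix $G$ has two purposes. Shrinking the first coordinate turns a gap of order $\varepsilon$ into a constant gap. The Johnson–Lindenstrauss projection $Z$ makes the width independent of $n$.

**Theorem 1.** There is an absolute constant $C\ge1$ such that, for every $\eta\in(0,1/3]$, Algorithm 2 solves Problem 1 with error at most $\eta$, using at most $C$ queries of width at most $\eta^{-C}$.

*Proof.* YES instances have $g_1\ge7/8$, so by (2) Step 1 never rejects them. Any instance that passes Step 1 has $g_1\ge-1/2$.

We describe the geometry for a general gap $\tau$. Let $t=\|\tilde g\|/(\varepsilon|g_1|)\in[0,\infty]$, and let $\theta(c)=2\arcsin(c/2)$ be the angle subtended by a chord of length $c$. Put $t_1=\tan\theta(\varepsilon)/\varepsilon$, which lies in $[1,8/7]$. After Step 1,
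$$\text{YES}\ \Rightarrow\ t\le t_1,\qquad\text{NO}\ \Rightarrow\ t\ge(1+\tau)t_1.\tag{6}$$
For $g_1>0$, the second implication holds because $\tan\theta(c)$ is convex on $[0,1]$ and vanishes at 0. For $-1/2\le g_1\le0$, it holds because $t\ge\sqrt3/\varepsilon>2t_1$.

Now take $\tau=1$. By the chi-squared tail bound, $0.9\|\tilde g\|\le\|Z\tilde g\|\le1.1\|\tilde g\|$ except with probability $\eta/3$. On this event $\|Gg\|\ge\varepsilon$. Moreover, by (6),
$$\mu=\frac{\|Z\tilde g\|^2}{\varepsilon^2g_1^2+\|Z\tilde g\|^2}$$
is at most $0.62$ on YES instances and at least $0.76$ on NO instances.

So $F(\mu)$ is the basis vector of the correct answer, and $F$ is constant within distance $0.04$ of $\mu$. Hoeffding's inequality gives $\beta\le4\exp(-0.0032\cdot2^J)\le\eta/12$. By Proposition 1, the total error is at most $\eta/3+3\delta+8(\eta/3)^2\le\eta$.

The map $F$ is fixed, so $B$ and the number of queries are absolute constants. Finally, $d$ and $K$ are $O(\log(1/\eta))$ and $D\le2^{2d+K}$. Hence the width $2M$ is polynomial in $1/\eta$. ∎

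The method applies to any test that can be run on copies of the gradient direction.

**Theorem 2.** Let $G$ be an invertible matrix. Suppose that a measurement on $s$ copies of the state $|Gg/\|Gg\|\rangle$ distinguishes two sets of directions $g$ with error $1/3$. Then, for every $\eta>0$, $O(\log(2s))$ quantum comparisons distinguish them with error $\eta$. In particular, testing with gap $\tau$ takes $O(\log(2/\tau))$ queries. The implied constants are absolute.

*Proof.* Let $X$ be the output bit of the measurement, and let $\kappa$ be the least singular value of $G$. Take $F$ as in Algorithm 2, with its transition moved inside $(1/3,2/3)$. Let $m$ be the least power of two with $m\ge s$. Then $B=O(1)$, and Proposition 1 gives the first claim.

For gap $\tau$, run Step 1 of Algorithm 2 and take $G=\operatorname{diag}(\varepsilon,1,\dots,1)$. Measuring $|h\rangle$ gives an index other than 1 with probability $t^2/(1+t^2)$. By (6), this probability differs by $\Omega(\tau)$ between the two cases. So $s=O(\tau^{-2})$ copies suffice. ∎

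### 3.3 Gradient Estimation

For estimation we choose $F$ so that every index in the support of $F(\mu)$ encodes a good estimate. Fix a smooth function $\chi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{l\in\mathbb Z}\chi(t-l)^2=1$. Define the smooth rounding $\Psi(t)=\sum_l\chi(t-l)|l\rangle$, which is a unit vector for every $t$.

**Theorem 3.** For every $\eta>0$, Problem 2 can be solved with error at most $\eta$ using $O(\log(n/\varepsilon))$ quantum queries. The implied constant is absolute.

*Proof.* Take $G=I$ and $\kappa=s=1$. To produce $X$, choose $(i,j)\in[n]^2$ uniformly, measure the observable $(|i\rangle\langle j|+|j\rangle\langle i|)/2$, and multiply the result by the matrix $e_ie_j^\top$. Then $\|X\|_F\le1$ and $\mu=gg^\top/n^2$.

Set $b=\varepsilon/(4n^3)$ and
$$F(\mu)=\bigotimes_{i,j}\Psi(\mu_{ij}/b).$$
On the unit ball, $F$ uses only finitely many coordinates. For $\|u\|_F=1$, the product rule gives
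$$\|\partial_u^2F\|=O\Big(b^{-2}\big(\textstyle\sum_{i,j}|u_{ij}|\big)^2\Big)=O(n^8/\varepsilon^2).$$
So we can take $m\ge\Lambda$ with $\log m=O(\log(n/\varepsilon))$, and then $B=32$.

By Proposition 1, except with probability $\eta$ we obtain integers $l_{ij}$ with $|bl_{ij}-\mu_{ij}|<b$ for all $i,j$. The matrix $E=(n^2bl_{ij})$ then satisfies $\|E-gg^\top\|_F\le\varepsilon/4$. Let $\hat g$ be a unit vector minimizing $\|E-\hat g\hat g^\top\|_F$. Then
$$\min_\pm\|g\pm\hat g\|^2=2-2|\langle g,\hat g\rangle|\le\|gg^\top-\hat g\hat g^\top\|_F^2\le\varepsilon^2/4.$$
In particular $|\langle g,\hat g\rangle|>1/2$. By (2), comparing $x+\gamma\hat g/L$ with $x$ determines the correct sign. ∎

## 4 Lower Bounds

We now show that the width in Theorem 1 is necessary, and that its error cannot be reduced to zero.

**Theorem 4.** Suppose a width-$N$ algorithm for Problem 1 makes at most $T$ queries. Suppose it accepts YES instances with probability at least $2/3$, and NO instances with probability at most $\eta\le1/3$.

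1. If $T\le(n-1)/2$, then $\eta\ge\frac16\,(36(N+1))^{-2T}$.
2. If $\eta=0$, then $T\ge n-1$.

Consequently, for all $N\ge1$ and $0\le\eta\le1/3$, the query complexity of Problem 1 at width $N$ and error $\eta$ is
$$\Theta\Big(\min\Big\{n,\ 1+\frac{\log(1/\eta)}{\log(2N)}\Big\}\Big),$$
where $\log(1/0)=\infty$. For $N=1$ this is attained by a classical algorithm.

Part 2 extends the deterministic bound $n-1$ of [1] to quantum algorithms, even those that may wrongly reject.

The proof uses linear objectives. Each amplitude of the algorithm is a sum of $(N+1)^T$ terms, and each term depends on only $T$ linear forms in the gradient. An uncertainty principle shows that such a sum cannot be concentrated on a ball. The details are in Appendices B.1 and B.2.

**Theorem 5.** For $\varepsilon\le1/5$, the zero-error quantum query complexity of Problem 2 is $\Theta(n+\log(1/\varepsilon))$.

A zero-error estimator gives a tester that never wrongly accepts, so the argument for Theorem 4 applies. See Appendix B.3.

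**Theorem 6.** For $n\ge3$, gradient testing with gap $\tau$ and error $1/3$ requires $\Omega(\log(2/\tau))$ quantum queries, at any width.

This also shows that the dependence on $s$ in Theorem 2 is optimal. The proof places the YES and NO instances on two concentric circles and adapts the lower bound for ordered search. See Appendix B.4.

## 5 Conclusions

The quantum query complexities of gradient testing and estimation do not depend, up to absolute constants, on the error probability $\eta\in(0,1/3]$. At zero error, both acquire an additive term of order $n$. For testing, Theorem 4 describes the whole transition: each query of width $N$ adds $\Theta(\log(2N))$ to $\log(1/\eta)$, until $\Theta(n)$ queries give certainty.

Three questions remain open. Can Algorithm 2 be implemented with $\mathrm{poly}(n,\log(1/\eta))$ gates? What is the full trade-off between width, error and queries for estimation? Does every property of the gradient direction that has a constant gap, and is testable with $O(1)$ comparisons, have an $O(1)$-query quantum tester with arbitrarily small error?

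## Appendix A. Proof of the Auxiliary Lemma

*Proof of Lemma 1.* The sum $\sum_{\ell\ge m2^j}\omega_\ell$ is the squared Gaussian distance from $\varphi_m$ to the polynomials of degree less than $m2^j$. On each circle about the origin, such a polynomial is a trigonometric polynomial of degree less than $m2^j$. On the other hand,
$$\operatorname{sgn}\sin(m\alpha)=\frac4\pi\sum_{l\text{ odd}}\frac{\sin(lm\alpha)}l .$$
Parseval's identity on each circle gives
$$\sum_{\ell\ge m2^j}\omega_\ell\ \ge\ \frac8{\pi^2}\sum_{\substack{l\ge2^j\\l\text{ odd}}}\frac1{l^2}\ \ge\ \frac8{\pi^2}\cdot\frac1{2(2^j+1)}\ >\ \frac{2^{-j}}{16}.$$
There are finitely many $j\le J$, so a finite $K$ satisfies (4).

For $m=1$, the function $\varphi_1$ is the sign of one coordinate. Sheppard's formula [18] states that $\sum_\ell\omega_\ell u^\ell=\frac2\pi\arcsin u$ for $|u|\le1$. For $\ell=2i+1$ this gives
$$\omega_\ell=\frac2{\pi\ell}\binom{2i}i4^{-i}\ge\frac2{\pi\ell^2}.$$
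The interval $[2^j,2^{j+1})$ contains at least $2^{j-1}$ odd integers. Their total weight is at least $2^{-j}/(4\pi)>2^{-j}/16$. Hence $K=2^{J+1}$ suffices. ∎

## Appendix B. Proof Details of the Lower Bounds

### B.1 An Uncertainty Principle

Call a function on $\mathbb R^d$ a *$T$-ridge* if it is bounded, measurable, and depends on at most $T$ linear forms. Multiplying a ridge by a band-limited function confines its Fourier transform to a tube. Eldan and Shamir [16] used this fact to prove lower bounds for shallow neural networks. We combine it with the Hilbert–Schmidt estimate of Donoho and Stark [17].

**Lemma 3.** Let $0\le T<d$, $k=d-T$ and $S\ge1$. There is a real function $\psi$ on $\mathbb R^d$ with $\int\psi^2=1$ such that
$$\int_{\|z\|\le1}\psi^2\ \ge\ \Big(\frac k{18d}\Big)^d(2S)^{-d/k},\tag{7}$$
and such that every sum $q$ of at most $S$ complex-valued $T$-ridges satisfies
$$\int_{\|z\|\le4}|q|^2\psi^2\ \le\ \int_{\|z\|>4}|q|^2\psi^2.\tag{8}$$

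*Proof.* Set
$$c=\frac{k\,(2S)^{-1/k}}{4\pi e\,d},\qquad a=c\sqrt d,\qquad\psi(z)=\prod_{i=1}^d\sqrt a\,\frac{\sin(\pi az_i)}{\pi az_i}.$$
Then $\int\psi^2=1$. With the kernel $e^{-2\pi i\langle z,\xi\rangle}$, the Fourier transform of $\psi$ is supported in $[-a/2,a/2]^d$. This cube lies in the ball of radius $cd/2$.

The unit ball contains the cube $|z_i|\le1/\sqrt d$. There $|az_i|\le c<0.03$, so $\psi^2\ge(0.99a)^d$. The integral in (7) is thus at least $(1.98c)^d$. Since $1.98/(4\pi e)>1/18$, this proves (7).

For a $T$-dimensional subspace $E$, let $P_E$ be the orthogonal projection in $L^2(\mathbb R^d)$ onto functions with Fourier support in the tube $\{\xi:\operatorname{dist}(\xi,E)\le cd/2\}$. On $L^2(E)\otimes L^2(E^\perp)$ it equals $I\otimes P'$, where $P'$ restricts frequencies to the ball of radius $cd/2$ in $E^\perp$.

So $P_E$ commutes with multiplication by any bounded function of the $E$-component of $z$. It also fixes $\psi$. Write $q=\sum_jq_j$, where $q_j$ depends only on the component in a $T$-dimensional subspace $E_j$. Then $q_j\psi$ lies in the range of $P_{E_j}$. Let $P$ be the Fourier projection onto the union of these tubes. We have
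$$P(q\psi)=q\psi,\qquad P\preceq\sum_jP_{E_j}.$$

Let $Q$ and $Q'$ denote multiplication by the indicator of the ball of radius 4, in $\mathbb R^d$ and in $E^\perp$ respectively. Since $Q\preceq I\otimes Q'$, we have $\|QP_E\|\le\|Q'P'\|$. The squared Hilbert–Schmidt norm of $Q'P'$ is the product of the volumes of the two $k$-dimensional balls. The unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence
$$\|QP_E\|^2\le\Big(\frac{2\pi e}k\Big)^k(2cd)^k=\frac1{2S}.$$
It follows that
$$\|QP\|^2=\|QPQ\|\le\sum_j\|QP_{E_j}Q\|\le\frac12.$$
So at most half of $\int|q\psi|^2$ comes from the ball of radius 4, which is (8). ∎

### B.2 Proof of Theorem 4

For $d\le n-1$ and $z\in\mathbb R^d$, define
$$f_z(y)=\gamma\,\langle(1,\varepsilon z,0,\dots,0),\,y\rangle,$$
with ties answered by $+1$. This function is $L$-smooth, and its gradient has norm at least $\gamma$. The angle $\theta$ between the gradient and $e_1$ satisfies $\tan\theta=\varepsilon\|z\|$.

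**Proposition 2.** Let $T<d\le n-1$ and $k=d-T$. Suppose a width-$N$ algorithm with at most $T$ queries accepts $f_z$ with probability at least $2/3$ when $\|z\|\le1$, and at most $\eta$ when $\|z\|>4$. Then
$$\eta\ \ge\ \frac23\Big(\frac k{18d}\Big)^d\big(2(N+1)^T\big)^{-d/k}.$$

*Proof.* Fix the coins and all measurement outcomes. This fixes the query lists. Each query operator is an affine function of its at most $N$ answer bits, and each answer bit depends on one linear form in $z$. All other operators are independent of $z$.

Expand the product of these operators, as in the polynomial method [15]. Every coordinate of the unnormalized final state is then a sum of at most $S=(N+1)^T$ functions, each a $T$-ridge. So every coordinate satisfies (8), with the same $\psi$.

The acceptance probability $p(z)$ is obtained by summing the squared moduli of these coordinates over all accepting outcome sequences, and then averaging over the coins. Both operations preserve (8). Therefore
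$$\eta\ \ge\int_{\|z\|>4}p\,\psi^2\ \ge\int_{\|z\|\le4}p\,\psi^2\ \ge\ \frac23\int_{\|z\|\le1}\psi^2,$$
and (7) completes the proof. ∎

*Proof of Theorem 4.* Take $v=e_1$. If $\|z\|\le1$, then $\|g-e_1\|\le\theta\le\tan\theta\le\varepsilon$, so $f_z$ is a YES instance. If $\|g-e_1\|\le2\varepsilon\le1$, then $\sin\theta\le2\varepsilon$ and $\cos\theta\ge1/2$, so $\|z\|\le4$. Thus $\|z\|>4$ gives a NO instance.

Clearly $T\ge1$. Part 1 is Proposition 2 with $d=2T$. If $T\le n-2$, then Proposition 2 with $d=T+1$ gives $\eta>0$, which proves Part 2. By Part 1, either $T>(n-1)/2$ or $\log(1/\eta)=O(T\log(2N))$. Together with $T\ge1$, this is the lower bound in the trade-off.

For the upper bound, the deterministic tester of [1] always gives $O(n)$ queries. Now let $\eta>0$, and let $C$ be as in Theorem 1.

- If $N\le16^C$, take the majority of $O(\log(1/\eta))$ runs of the randomized tester of [1].
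- Otherwise, run Algorithm 2 with error $\eta_0=N^{-1/C}<1/16$, which has width at most $N$. The majority of $j$ independent runs errs with probability at most $2^j\eta_0^{j/2}\le\eta_0^{j/4}$. So $j=O(1+\log(1/\eta)/\log N)$ runs suffice. ∎

### B.3 Proof of Theorem 5

For the upper bound, run the algorithm of Theorem 3 with accuracy $\varepsilon/2$ and error $1/3$. Check its output with the deterministic tester of [1] at parameter $\varepsilon/2$, rejecting if the tester exceeds its $O(n)$ budget. Return the estimate if the tester accepts, and "don't know" otherwise. An estimate within $\varepsilon/2$ of $g$ is always accepted, and an estimate farther than $\varepsilon$ never is.

For the lower bound, run a zero-error estimator on $f_z$, and accept if it returns a vector within $2\varepsilon$ of $e_1$. If $\|z\|\le1$, we accept with probability at least $2/3$. If $\|z\|>4$, then
$$\|g-e_1\|\ge\sin\theta>\frac{4\varepsilon}{\sqrt{1+16\varepsilon^2}}>3\varepsilon,$$
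so we never accept. Proposition 2 with $d=n-1$ forces at least $n-1$ queries. The term $\Omega(\log(1/\varepsilon))$ follows from the bound of [2] stated in Section 2.1. ∎

### B.4 Proof of Theorem 6

We use the spectral adversary bound [19]. Let $\Gamma$ be a nonzero nonnegative matrix with rows indexed by YES instances and columns by NO instances. For a query $y$, let $\Gamma_y$ keep only the entries whose two instances answer $y$ differently. Then error $1/3$ requires $\Omega(\|\Gamma\|/\max_y\|\Gamma_y\|)$ queries. Our weights are those used for ordered search in [20].

Consider linear objectives with gradient $\gamma(1,z,0,\dots,0)$, where $z\in\mathbb R^2$. Let $r_1=\tan\theta(\varepsilon)$, with $\theta(c)$ as in the proof of Theorem 1, and let $r_2=(1+8\tau)r_1$. We have
$$\tan\theta(c)=\frac{c\sqrt{1-c^2/4}}{1-c^2/2}.$$
On $(0,1]$, its logarithm has derivative at most 3 with respect to $\log c$. Hence $\tan\theta((1+\tau)\varepsilon)\le(1+\tau)^3r_1<r_2$. So points of norm $r_1$ are YES instances, and points of norm $r_2$ are NO instances.

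Take $M=1+\lceil\tau^{-1/2}\rceil$ equally spaced unit vectors $u_1,\dots,u_M$, in cyclic order. Index the rows by $r_1u_i$ and the columns by $r_2u_j$. Set $\Gamma_{ij}=1/|i-j|$ for $i\ne j$, and $\Gamma_{ii}=0$. The average row sum gives $\|\Gamma\|=\Omega(\log M)$.

A nonconstant query asks whether $\langle z,w\rangle\ge b$, for some unit vector $w$ and real $b$. It separates $r_1u_j$ from $r_2u_j$ only if $|\langle u_j,w\rangle-b/r_1|\le8\tau$. This confines $u_j$ to at most two arcs of length $O(\sqrt\tau)$, so it happens for $O(1)$ indices $j$. Each column of $\Gamma$ has norm $O(1)$, so these columns contribute $O(1)$ to $\|\Gamma_y\|$.

The indices $i$ with $\langle r_1u_i,w\rangle\ge b$ form a cyclic interval. In the remaining columns, an entry survives only if exactly one of $i,j$ lies in this interval. These entries form $O(1)$ submatrices of the Hilbert matrix $(1/(i+j-1))_{i,j\ge1}$, which has norm $\pi$.

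Thus $\|\Gamma_y\|=O(1)$ for every query, and the adversary bound is $\Omega(\log M)=\Omega(\log(2/\tau))$. ∎
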